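\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exampleAux}{Example}
\newenvironment{example}{\begin{exampleAux}}
  {\hfill$\vartriangleleft$\end{exampleAux}}

\newcommand{\comb}{\mathsf{C}}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\lev}[1]{\mathfrak{X}^{(#1)}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\entrate}{\overline{\mathrm{H}}}

\title{A Counting Proof of the Maximum Entropy Rate Theorem for
Constrained Systems on Finitely Branching Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ocherer, da Rocha, Pimentel and Mathar used generating functions to extend
Shannon's equality of maximum entropy rate and combinatorial capacity to
non-regular constraints. Here their capacity formula is derived from the
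pigeonhole principle and the bound $\ln t\le t-1$. As in their work, the string
weights are not too dense and the system is represented by a tree without
leaves. The tree is also taken to be finitely branching with positive branch
weights; the formula can fail if either condition is dropped. Under the same
assumptions, a single Markov source is shown to attain capacity on a suitably
chosen tree. On a prescribed tree this can be impossible.
\end{abstract}

\section{INTRODUCTION}
A constrained system accepts only certain strings and charges a weight, such as
a duration, for each of them. The information it carries per unit weight can be
measured in two ways. Counting the accepted strings gives the
\emph{combinatorial capacity} $\comb$. Optimizing over the random sources that
produce them gives the \emph{maximum entropy rate} $\rate$. This paper is about
why the two agree.

\emph{Previous work:} Shannon modelled such systems as \emph{discrete noiseless
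channels} (DNCs) and stated $\rate=\comb$ for regular constraints
\cite[Theorem~8]{Shannon}. Khandekar, McEliece and Rodemich gave a detailed
proof that allows non-integer weights \cite{KMR}. B\"ocherer, da Rocha,
Pimentel and Mathar \cite[Theorem~2]{BRPM} removed regularity. They arrange the
accepted strings in a tree and show that
\begin{align}
\limsup_{l\to\infty}R_l=\comb,\label{eq:main}
\end{align}
where $R_l$ is the largest entropy per average weight on level $l$ of the tree.
Theirs is the only proof of \eqref{eq:main} known to us. It characterizes $R_l$
as the root of an equation \cite{Krause}, identifies $\comb$ with the abscissa
of convergence of a Dirichlet series \cite{BRP}, and then locates that abscissa
with the help of a convergence lemma from \cite{KMR}.

The passage from \eqref{eq:main} to a single source is asserted in \cite{BRPM}
without proof. The sequel \cite{BRPM2} proves $\rate\le\comb$ in a wider
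setting, again by Dirichlet series, and does not claim equality in general.
Capacity is attained for general run-length sets in \cite{BMRP}. According to
\cite[Section~VI]{BRP}, the thesis \cite{Thesis} achieves every rate below
$\comb$ by some random process.

\emph{Contributions:} We give a short proof of \eqref{eq:main} that needs none
of the three auxiliary results and no generating function. The lower bound
comes from a uniform distribution on strings of equal weight. The upper bound
comes from describing a string by its weight and then by its index among the
strings of that weight. Both devices are classical. The first is the pigeonhole
step of the method of types \cite{CK}, and the second is a two-part code in the
manner of \cite{Cover,Elias}. Our observation is that they suffice.

We keep the hypotheses of \cite{BRPM}, namely weights that are not too dense
and a tree without leaves. We also make explicit that the tree is finitely
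branching with positive branch weights. Neither condition can simply be dropped
(Examples~\ref{ex:zero} and~\ref{ex:infinite}). The proof in \cite{BRPM}
tacitly uses one consequence of each, and these consequences are enough for our
proof as well (Remark~\ref{rem:weak}).

We then supply the passage to a single source under the same hypotheses and the
two explicit conditions. This step is not needed for \eqref{eq:main}. It fails
if the tree is prescribed (Example~\ref{ex:gap}), but it succeeds when the
maximum ranges over all Markov sources of the channel.

Sections~\ref{sec:dnc} and~\ref{sec:sources} introduce channels and sources.
Section~\ref{sec:problem} states the two maximization problems and tests the
assumptions on examples. Section~\ref{sec:result} contains the proofs.

\section{DISCRETE NOISELESS CHANNELS}\label{sec:dnc}
\subsection{Definitions and Notation}
The channel model is that of \cite{BRPM,BRP}.

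\begin{definition}
A DNC $\mathcal{A}=(A,\omega)$ is a countable set $A$ of strings, containing
the empty string $\varepsilon$, with weights $\omega\colon A\to[0,\infty)$ such
that $\omega(\varepsilon)=0$ and $\omega(ab)=\omega(a)+\omega(b)$ whenever
$a,b,ab\in A$.
\end{definition}

The distinct weights are assumed to form a sequence $0=\nu_1<\nu_2<\dotsb$.
Writing $N(\nu_k)$ for the number of strings of weight $\nu_k$, the
combinatorial capacity is
\begin{align}
\comb=\limsup_{k\to\infty}\frac{\ln N(\nu_k)}{\nu_k}.
\end{align}
The value $\comb=\infty$ is allowed.

\subsection{DNCs of Interest}
The weights are \emph{not too dense} if there are constants $M,K\ge0$ with
$\max_{\nu_k<n}k\le Mn^K$ for all positive integers $n$. The choice
$n=\lfloor\nu_k\rfloor+1$ gives $k\le M(\nu_k+1)^K$, and therefore
\begin{align}
\nu_k\to\infty\quad\text{and}\quad\frac{\ln k}{\nu_k}\to0.\label{eq:sparse}
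\end{align}
We use the density assumption only through \eqref{eq:sparse}.

\section{INPUT SOURCES FOR DNCs}\label{sec:sources}
\subsection{Tree Representations}
A \emph{tree representation} of $\mathcal{A}$ has node set $A$ and root
$\varepsilon$, and the parent of every other string is one of its proper
prefixes. The branch from $a$ to its child $ab$ has label $b$ and weight
$\omega(ab)-\omega(a)$. \emph{Level} $l$ is the set $\lev{l}$ of strings that
are $l$ branches away from the root. A branch may carry several symbols, so one
DNC can have many tree representations.

\begin{definition}
A tree representation is \emph{admissible} if every node has at least one child
and only finitely many, and every branch has positive weight.
\end{definition}

The levels of an admissible tree are finite and nonempty. Weights increase
strictly along a path, so
\begin{align}
x\in\lev{l},\ \omega(x)=\nu_k\quad\Longrightarrow\quad l\le k.
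\label{eq:depth}
\end{align}
This inequality also appears in \cite{BRPM}. It shows in particular that every
$N(\nu_k)$ is finite.

\subsection{Markovian Input Sources}
A \emph{Markov source} $X$ on a tree starts at the root and repeatedly moves to
a random child of its current node. Let $p_l$ be the probability mass function
(PMF) of its position after $l$ steps. A node determines the path leading to
it, so $p_l$ is also the joint PMF of the first $l$ branches. We have
\begin{align}
p_{l-1}(u)=\sum_{x\text{ child of }u}p_l(x),\qquad u\in\lev{l-1}.
\label{eq:consistent}
\end{align}
Conversely, positive PMFs that satisfy \eqref{eq:consistent} define a source
with transition probabilities $p_l(x)/p_{l-1}(u)$.

A PMF $p$ on strings has entropy $\ent(p)=-\sum_xp(x)\ln p(x)$ and average
weight $L(p)=\sum_xp(x)\omega(x)$. The \emph{entropy rate} of $X$ is
\begin{align}
\entrate(X)=\limsup_{l\to\infty}\frac{\ent(p_l)}{L(p_l)}.\label{eq:entrate}
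\end{align}

\section{PROBLEM STATEMENT}\label{sec:problem}
\subsection{Maximum Entropy Rate}
\begin{definition}
For an admissible tree and $l\ge1$, let
\begin{align}
R_l=\max_{p}\frac{\ent(p)}{L(p)},
\end{align}
where $p$ ranges over the PMFs on $\lev{l}$. The \emph{maximum entropy rate}
$\rate$ of the DNC is the supremum of $\entrate(X)$ over all Markov sources on
all of its admissible trees.
\end{definition}

Where we discuss infinite levels, $R_l$ means the supremum over PMFs of finite
average weight.

Theorem~2 of \cite{BRPM} makes two claims: that \eqref{eq:main} holds, and that
$\rate$ is attained and equals $\comb$. Our one tool for bounding entropy from
above is the information inequality. If $p$ is a PMF and $q$ is a positive
function with $\sum_xq(x)\le1$, then
\begin{align}
\ent(p)\le\sum_xp(x)\ln\frac{1}{q(x)}.\label{eq:gibbs}
\end{align}
Indeed, summing over the support of $p$ and using $\ln t\le t-1$ as in
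\cite{Krause}, we get $\sum p\ln(q/p)\le\sum(q-p)\le0$.

\subsection{Role of the Assumptions}
In the following examples the weights are integers, hence not too dense, and
the trees have no leaves. The first two show that this alone does not imply
\eqref{eq:main}. None of the examples is used in the proofs.

\begin{example}\label{ex:zero}
\emph{Branches of weight zero.} Let $A$ consist of the prefixes of
$10^210^410^8\dotsm$, and let the weight of a string be its number of ones.
Then $N(n)=2^n+1$ for $n\ge1$, so $\comb=\ln2$. The tree with one symbol per
branch is a single path, so $R_l=0$ for all $l$.
\end{example}

\begin{example}\label{ex:infinite}
\emph{Infinite branching.} Let $A$ consist of $\varepsilon$ and the strings
$v\#0^m$, where $v\in\{0,1\}^\star$ and either $m=0$ or $m>|v|^2$. Let weight be
length. The strings $v\#$ show that $\comb\ge\ln2$. Take as the parent of a
string its longest proper prefix in $A$. Level $l\ge2$ then has one string of
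weight $|v|^2+|v|+l$ for each $v$. For every $s>0$,
\begin{align}
\sum_{x\in\lev{l}}e^{-s\omega(x)}=e^{-sl}\sum_{n\ge0}2^ne^{-s(n^2+n)},
\end{align}
which is below $1$ for large $l$. For such $l$, \eqref{eq:gibbs} with
$q=e^{-s\omega}$ gives $R_l\le s$. Thus $R_l\to0$.
\end{example}

The PMFs that attain $R_1,R_2,\dotsc$ need not satisfy \eqref{eq:consistent}.
The next example shows that the exchange of maximum and limit superior in
\cite[Eq.~(20)]{BRPM} can therefore fail on a fixed admissible tree. It is a
variant of the familiar trees with exponential growth and branching number one
\cite[Chapter~1]{LP}.

\begin{example}\label{ex:gap}
\emph{A prescribed tree.} Let $A$ consist of the prefixes of the sequences
$0^n1v000\dotsm$ with $n\ge0$ and $v\in\{0,1\}^n$, and let weight be length.
Since $N(2n+1)\ge2^n$, we have $\comb\ge\frac12\ln2$.

The tree with one symbol per branch is admissible. Its infinite paths are the
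listed sequences and $000\dotsm$, so there are countably many. Given a source
$X$ on this tree and $0<\delta<1$, some finite set $F$ of infinite paths thus
has probability at least $1-\delta$. Conditioning on whether the path lies in
$F$ gives
\begin{align}
\ent(p_l)\le\ln2+\ln|F|+\delta\,l\ln2.
\end{align}
As $L(p_l)=l$ and $\delta$ is arbitrary, $\entrate(X)=0$.
\end{example}

\section{MAIN RESULT}\label{sec:result}
\subsection{The Capacity Formula}
We begin with the equality displayed in \cite[Theorem~2]{BRPM}.

\begin{theorem}\label{thm:formula}
Let the weights of a DNC be not too dense. Then, for every admissible tree
representation,
\begin{align}
\limsup_{l\to\infty}R_l=\comb.
\end{align}
\end{theorem}

\begin{proof}
For $k\ge2$, put
\begin{align}
\alpha_k=\frac{\ln\bigl(N(\nu_k)/k\bigr)}{\nu_k},\qquad
\beta_k=\frac{\ln\bigl(k^2N(\nu_k)\bigr)}{\nu_k}.
\end{align}
By \eqref{eq:sparse}, both sequences have limit superior $\comb$.

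\emph{Lower bound.} By \eqref{eq:depth}, the strings of weight $\nu_k$ lie on
levels $1,\dotsc,k$. Some level $l(k)$ therefore holds at least $N(\nu_k)/k$ of
them, and the uniform PMF on these gives
\begin{align}
R_{l(k)}\ge\alpha_k.
\end{align}
Each level is finite and so occurs as $l(k)$ for only finitely many $k$. Hence
$l(k)\to\infty$ and $\limsup_lR_l\ge\comb$.

\emph{Upper bound.} Give each string $x$ of weight $\nu_k$, $k\ge2$, the mass
\begin{align}
q(x)=\frac{1}{k^2N(\nu_k)}=e^{-\beta_k\omega(x)}.
\end{align}
The total mass is $\sum_{k\ge2}k^{-2}<1$. By \eqref{eq:gibbs} and
\eqref{eq:depth}, every PMF $p$ on a level $l\ge2$ satisfies
\begin{align}
\ent(p)\le\sum_xp(x)\ln\frac{1}{q(x)}\le L(p)\,\sup_{k\ge l}\beta_k.
\label{eq:upper}
\end{align}
Hence $R_l\le\sup_{k\ge l}\beta_k$ and $\limsup_lR_l\le\comb$.
\end{proof}

\begin{remark}\label{rem:weak}
The proof covers every case that the argument in \cite{BRPM} covers. That
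argument has all $N(\nu_k)$ finite. It uses \eqref{eq:depth} in its Eq.~(42),
and in its Eq.~(40) it uses the finiteness of the level sums
$D_l(s)=\sum_{x\in\lev{l}}e^{-s\omega(x)}$ for $s>\limsup_jR_j$. Assume only
these properties in place of finite branching and positive branch weights. The
upper bound is unchanged. For the lower bound, pass to a subsequence with
$\alpha_k\to\comb$. If $l(k)\to\infty$ along it, we conclude as before.
Otherwise some level $l$ recurs infinitely often, and
$N(\nu_k)/k\le D_l(s)e^{s\nu_k}$ for the corresponding $k$. This gives
$\comb\le s$ for every $s>\limsup_jR_j$.
\end{remark}

\subsection{A Source That Attains Capacity}
By Example~\ref{ex:gap}, we must be prepared to change the tree. We again use
uniform distributions on strings of equal weight, and we lift one whole weight
class to each level.

\begin{theorem}\label{thm:source}
Suppose that a DNC has weights that are not too dense and has an admissible
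tree representation. Then some admissible tree representation carries a Markov
source $X$ with $\entrate(X)=\comb$ that reaches every accepted string with
positive probability. Moreover, $\rate=\comb$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:formula} gives $\rate\le\comb$, so it suffices to construct a
source as stated with $\entrate(X)\ge\comb$. Fix real numbers $c_l<\comb$ with
$c_l\to\comb$. Start with an admissible tree $T_0$ and $p_0(\varepsilon)=1$. In
step $l\ge1$, we are given an admissible tree $T_{l-1}$ and a positive PMF
$p_{l-1}$ on its level $l-1$.

\emph{Choosing a weight.} Let $\eta=\frac12\min_up_{l-1}(u)$, and let $B$ be
the largest weight on levels $0,\dotsc,l$ of $T_{l-1}$. Since
$\nu_k\to\infty$, the definition of $\comb$ provides a $k$ with $\nu_k>B$ and
\begin{align}
\frac{\eta\ln N(\nu_k)}{\eta\nu_k+B}>c_l.\label{eq:choice}
\end{align}
Let $S$ be the finite set of strings of weight $\nu_k$. They lie deeper than
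level $l$, and none is an ancestor of another.

\emph{Lifting $S$ to level $l$.} For each $x\in S$, choose an infinite path
$x=x_0,x_1,x_2,\dotsc$ of successive children. These paths are disjoint. Let
$x_{-1}$ be the parent of $x$, and let $x_{-2}$ be its ancestor on level $l-1$.
Form $T_l$ by making $x_{i-2}$ the parent of $x_i$ for all $i\ge0$ and all
$x\in S$.

Every new parent is a former ancestor. So parents remain proper prefixes,
branch weights remain positive, and no string moves to a deeper level. The node
$x_{i-1}$ loses the child $x_i$ but gains $x_{i+1}$, and no node gains more
than $|S|$ children. Thus $T_l$ is admissible.

Only the strings of $S$ and their descendants move. The node $x_0$ is now on
level $l$, and $x_{-1}$ stays on level $l$ or deeper. Every former proper
descendant of $x$ is now a proper descendant of one of these two. Hence the
only change to levels $0,\dotsc,l$ is that $S$ joins level $l$.

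\emph{Extending the PMF.} Put $p_l(x)=\eta/N(\nu_k)$ for $x\in S$. This uses at
most $\eta<p_{l-1}(u)$ of the probability of any node $u$ on level $l-1$.
Divide the rest of $p_{l-1}(u)$ equally among the children that $u$ had in
$T_{l-1}$. Then $p_l$ is a positive PMF on level $l$ of $T_l$, it satisfies
\eqref{eq:consistent}, and
\begin{align}
\ent(p_l)\ge\eta\ln N(\nu_k),\qquad L(p_l)\le\eta\nu_k+B.
\end{align}
By \eqref{eq:choice}, $\ent(p_l)/L(p_l)>c_l$.

\emph{Passing to the limit.} Levels $0,\dotsc,l$ and the branches between them
do not change after step $l$, so the trees $T_l$ determine a limit tree $T$. It
contains all of $A$, because a string on level $d$ of $T_0$ is on a level at
most $d$ of $T_d$. It is admissible because every $T_l$ is. The PMFs $p_l$
define a source $X$ on $T$ that reaches every string with positive probability,
and $\entrate(X)\ge\lim_lc_l=\comb$.
\end{proof}

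\begin{remark}
For such a DNC, admitting sources on other trees, or the more general input
processes of \cite{BRPM2}, does not increase $\rate$ as long as their average
weights are finite. Their PMFs $p_l$ have disjoint supports. For each $m\ge2$,
these supports eventually avoid the finitely many strings of weight below
$\nu_m$. From then on $\ent(p_l)\le L(p_l)\sup_{k\ge m}\beta_k$, as in
\eqref{eq:upper}.
\end{remark}

\section{CONCLUSIONS}
For weights that are not too dense and an admissible tree, the capacity formula
of \cite{BRPM} comes down to two polynomial factors. Confining the strings of
weight $\nu_k$ to one level costs a factor $k$, naming the weight costs a
factor $k^2$, and neither affects an exponential growth rate. Under the same
assumptions, one Markov source attains capacity once the tree may be chosen.
That source can depend on rare and very heavy branches, which the ratio of
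averages in \eqref{eq:entrate} permits. We make no claim that it is stationary
or that it achieves capacity along typical paths.

\begin{thebibliography}{12}
\bibitem{Shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst.
Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

\bibitem{KMR}
A.~Khandekar, R.~McEliece, and E.~Rodemich, ``The discrete noiseless channel
revisited,'' in \emph{Coding, Communications, and Broadcasting}. Research
Studies Press, 2000, pp.~115--137.

\bibitem{BRPM}
G.~B\"ocherer, V.~C. da~Rocha Jr., C.~Pimentel, and R.~Mathar, ``Maximum
entropy rate of Markov sources for systems with non-regular constraints,''
arXiv:0809.1252, 2008.

\bibitem{Krause}
R.~M. Krause, ``Channels which transmit letters of unequal duration,''
\emph{Inf. Contr.}, vol.~5, 1962.

\bibitem{BRP}
G.~B\"ocherer, V.~C. da~Rocha Jr., and C.~Pimentel, ``Capacity of general
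discrete noiseless channels,'' in \emph{Proc. ISCTA}, 2007, arXiv:0802.2451.

\bibitem{BRPM2}
G.~B\"ocherer, V.~C. da~Rocha Jr., C.~Pimentel, and R.~Mathar, ``On the
capacity of constrained systems,'' in \emph{Proc. Int. ITG Conf. Source Channel
Coding}, 2010, arXiv:0911.1090.

\bibitem{BMRP}
G.~B\"ocherer, R.~Mathar, V.~C. da~Rocha Jr., and C.~Pimentel, ``Deriving the
probabilistic capacity of general run-length sets using generating functions,''
arXiv:1001.2205, 2010.

\bibitem{Thesis}
G.~B\"ocherer, ``Analytic asymptotics of discrete noiseless channels,''
Master's thesis, ETH Zurich, 2007.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{Cover}
T.~M. Cover, ``Enumerative source encoding,'' \emph{IEEE Trans. Inf. Theory},
vol.~19, no.~1, pp.~73--77, 1973.

\bibitem{Elias}
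P.~Elias, ``Universal codeword sets and representations of the integers,''
\emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~194--203, 1975.

\bibitem{LP}
R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge
University Press, 2016.
\end{thebibliography}

\end{document}
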